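# Short Proofs for the Combinatorial Interpretations of Dual Fitting and Primal Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Rawitz introduced two approximation frameworks based on weight manipulation, and argued that one is equivalent to dual fitting and the other to primal fitting. We obtain both equivalences, in both directions, from one cycle of four short implications. The only requirement is that both sides use the same relaxation, which may be the integer hull. We also give short proofs of the guarantees with which they demonstrate the frameworks. For the 1.861-approximation algorithm of Jain et al. for metric uncapacitated facility location, a single integral identity gives the factor 1.816, previously obtained by computer. For multiple metric facility location, with at most $\ell$ classes of facilities accessible to each city, the algorithm of Freund and Rawitz has factor $\max\{3,\ell\}$ rather than $3\ell$. For partial disk cover with weighted squared-radius costs, a direct argument replaces their Lagrangian reduction and its factor $12+\varepsilon$. It gives factor 10, or 9 if one disk is guessed.

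## 1 Introduction

Our starting point is a paper of Freund and Rawitz [6] on two algorithms for the *metric uncapacitated facility location* problem (MUFL). One is the greedy algorithm of Jain et al. [9], which is analyzed by *dual fitting*: the output is paid for by a dual vector that becomes feasible when scaled down. The other is the algorithm of Jain and Vazirani [10], which Freund and Rawitz read as *primal fitting*: a feasible dual vector pays for a primal vector that becomes feasible when scaled up. Their main claim is that each method is equivalent to a framework that only manipulates weights. They argue the two cases separately and informally, using the correspondence of Bar-Yehuda and Rawitz [2] between the primal-dual schema and the local ratio technique. They then apply the frameworks to several problems.

Two of these applications rest on substantial outside results. The factor 1.861 for the greedy algorithm is imported from [9], where a family of linear programs is bounded by an asymptotic calculation with numerically tuned multipliers. Fernandes et al. [5] later placed the true factor between 1.814 and 1.816 by solving large linear programs on a computer. (Other algorithms now attain the threshold $1.463\ldots$; see [8].) The factor $12+\varepsilon$ for partial disk cover depends on the Lagrangian reduction of Könemann et al. [11]. For base stations with equal power parameters, Li, Ran and Zhang [12] later obtained factor 9 by a primal-dual algorithm that guesses the largest disk.

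**Our contribution.** Since [6] has no numbered theorem, we state its main claim precisely as Theorem 1. The proof rests on the observation that primal fitting and dual fitting differ only by a scaling, so the two equivalences can be proved together.

The equivalence is elementary once it is stated, and the larger savings are in the applications.

| Problem | Factor in [6] | Factor proved here |
|---|---|---|
| Set cover, greedy algorithm | $H_n$ | $H_n$ |
| MUFL, greedy algorithm | $1.861$, using [9] | $1.816$ |
| MUFL, Jain–Vazirani algorithm | $3$ | $3$ |
| Multiple metric facility location | $3\ell$ | $\max\{3,\ell\}$ |
| Disk cover, with or without penalties | $9$ | $9$ |
| Partial disk cover | $12+\varepsilon$, using [11] | $10$, or $9$ with one guess |

The main new argument is the analysis of the greedy MUFL algorithm. We replace all its triangle constraints by one threshold and average its payment constraints over time. The bound can then be checked for each city separately.

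The remaining applications reuse known ideas, credited where they occur. We use no outside theorem except LP duality, and that only in one step of Theorem 1. We do not analyze the two algorithms that [6] treats only in remarks, namely the 1.61-approximation algorithm of [9] and a one-pass variant of the algorithm of [10].

**Paper organization.** Section 2 fixes the definitions. Section 3 proves the equivalence and treats the two greedy algorithms. Section 4 treats the problems to which [6] applies primal fitting.

## 2 Preliminaries

We write $s^+=\max\{s,0\}$. Inequalities and rounding of vectors are coordinatewise.

### 2.1 The Two Fitting Methods

Let $X$ be a finite non-empty set of non-negative integer vectors, the feasible solutions, and let $w\ge 0$ be a weight vector. A *relaxation* is a polyhedron $P=\{z\ge 0: Az\ge b\}$ containing $X$. Put
$$\mathrm{opt}_P(u)=\inf_{z\in P}u\cdot z .$$
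If $P$ is the convex hull of $X$, this is the true optimum for the weights $u$. The true optimum for $w$ is denoted by $\mathrm{opt}$.

Fix a solution $x\in X$ and a factor $r\ge1$. Dual fitting and primal fitting establish, respectively, the following statements.

- **(DF)** There is $y\ge0$ with $A^Ty\le rw$ and $w\cdot x\le b\cdot y$.
- **(PF)** There are $y,z\ge 0$ with $A^Ty\le w$, $\;w\cdot z\le b\cdot y$, and $x\le\lfloor rz\rfloor$.

In (PF) the vector $z$ need not lie in $P$.

### 2.2 Facility Location

An instance has cities $C$, facilities $F$, opening costs $w(f)\ge0$, and connection costs $w(c,f)\ge0$. A solution opens some facilities and connects every city to an open one. The instance is *metric* if
$$w(c,f)\le w(c,e)+w(c',e)+w(c',f)\tag{1}$$
for all cities $c,c'$ and facilities $e,f$.

Prices $\alpha_c\ge0$ *fit with factor $r$* if
$$\sum_{c\in K}\alpha_c\le r\Big(w(f)+\sum_{c\in K}w(c,f)\Big)\qquad\text{for all } f\in F,\ K\subseteq C.\tag{2}$$
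Summing (2) over the facilities of an optimal solution, with $K$ the set of cities that each serves, gives $\sum_c\alpha_c\le r\cdot\mathrm{opt}$. In LP terms, $\alpha_c$ and $\beta_{cf}=(\alpha_c-rw(c,f))^+$ form a vector $y$ with $A^Ty\le rw$ for the standard relaxation.

## 3 Weight Manipulation Is Equivalent to Fitting

We begin with the classical example, then prove the general statement, and then turn to MUFL.

### 3.1 Set Cover

Given weighted sets on $n$ elements, the greedy algorithm repeatedly takes a set with the least weight per newly covered element. Let $y_j$ be this ratio when element $j$ is covered. The output costs $\sum_j y_j$.

List the $m$ elements of any set $S$ in the order in which they are covered. Just before the $i$th is covered, $S$ has at least $m-i+1$ uncovered elements, so this element pays at most $w(S)/(m-i+1)$. Hence $\sum_{j\in S}y_j\le H_n\,w(S)$, where $H_n=\sum_{i\le n}1/i$. This is (DF), by Chvátal's argument [4].

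To express it through weights, give each set $S$ the weight $H_n\,w(S)$ and subtract $\sum_{j\in S}y_j$. No weight becomes negative, and every cover loses at least $\sum_j y_j$. The scaled optimum was therefore at least the cost of the output.

### 3.2 The General Equivalence

A *manipulation* is a finite sequence of changes to the weights and deletions of constraints or variables. The *drop* of a quantity is its initial value minus its final value. The two frameworks of [6, Sections 3.2 and 4.2] establish the following statements.

- **(W1)** Weights $u$, initially $rw$, can be manipulated so that $\mathrm{opt}_P(u)$ drops by at least $w\cdot x$ and is never negative.
- **(W2)** Weights $u$ and $v$, initially $w$ and $w/r$, can be manipulated so that $u$ stays non-negative, $\mathrm{opt}_P(u)$ drops at least as much as $v\cdot x$, and finally $v\cdot x\le0$.

Freund and Rawitz use the true optimum, which is the case $P=\operatorname{conv}X$. Their first framework also reduces a working copy of $w$ until $x$ has cost zero. That copy serves to find $x$ and places no further condition on it.

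**Theorem 1.** *For every $w\ge0$, $x\in X$, $r\ge1$ and relaxation $P$, the statements (DF), (PF), (W1) and (W2) are equivalent.*

*Proof.* (DF) ⇒ (PF). Take the dual vector $y/r$ and the primal vector $z=x/r$.

(PF) ⇒ (W2). Subtract $A^Ty$ from $u$, which leaves it non-negative, and set $v$ to zero. Every $z'\in P$ loses weight
$$(A^Ty)\cdot z'=y\cdot Az'\ge b\cdot y.\tag{3}$$
So $\mathrm{opt}_P(u)$ drops by at least $b\cdot y\ge w\cdot z\ge w\cdot x/r$, which is the drop of $v\cdot x$.

(W2) ⇒ (W1). The drop of $v\cdot x$, and hence that of $\mathrm{opt}_P(u)$, is at least $w\cdot x/r$. Multiply $u$ by $r$ throughout the manipulation.

(W1) ⇒ (DF). A quantity that drops by at least $w\cdot x$ and ends non-negative began at $w\cdot x$ or more. Thus $\mathrm{opt}_P(rw)\ge w\cdot x$. This linear program is feasible and bounded, so by LP duality we may take $y$ to be an optimal solution of its dual. ∎

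### 3.3 Discussion

The first three implications translate a dual fitting analysis explicitly: start from $rw$ and subtract $A^Ty$. Inequality (3) holds on $X$, so the result is also valid for the true optimum. It applies to each increase of a dual variable separately, which is the correspondence of [2].

The reverse translation is also explicit, and needs no duality, when an analysis justifies its steps one at a time. Suppose it subtracts $\delta_1,\dots,\delta_t$ from $rw$, leaves non-negative weights, and shows that $\delta_i\cdot z\ge\Delta_i$ for all $z\in X$, where $\sum_i\Delta_i\ge w\cdot x$. Take these inequalities as the rows of the relaxation. Then $y=(1,\dots,1)$ satisfies (DF).

The two sides must refer to the same $P$. For unweighted vertex cover on a triangle, an optimal cover satisfies (W1) with $r=1$ and the true optimum 2. It does not satisfy (DF) with $r=1$ for the edge relaxation, whose value is $3/2$.

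Theorem 1 lets us work in whichever form is shortest. In particular, there is no need to follow a second weight function through the run of an algorithm.

### 3.4 Metric Uncapacitated Facility Location

The greedy algorithm of [9], restated in [6, Section 3.4], runs a clock $t$ from zero. Each unconnected city $c$ offers $(t-w(c,f))^+$ to each closed facility $f$. When the current offers to $f$ total $w(f)$, it opens. An unconnected city connects to an open facility $f$ as soon as $t\ge w(c,f)$, and withdraws its other offers. Simultaneous openings are handled one at a time, with the offers updated in between.

Let $\alpha_c$ be the time at which $c$ connects. It equals the connection cost of $c$ plus its share of an opening cost, so the output costs $\sum_c\alpha_c$. By the connection rule,
$$\text{if $e$ is open by time $t$, then } \alpha_c\le\max\{t,w(c,e)\}\text{ for every city } c.\tag{4}$$

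To prove (2), fix a facility $f$ and a non-empty set $K$ of cities, and write $d_c=w(c,f)$. We need two constraints, both from [9]:
$$\alpha_j\le\alpha_i+d_i+d_j\qquad(i,j\in K),\tag{5}$$
$$\sum_{c\in K:\ \alpha_c\ge t}(t-d_c)^+\le w(f)\qquad(t>0).\tag{6}$$

For (5), let $i$ connect to $e$. Then $w(j,e)\le d_j+d_i+\alpha_i$ by (1), and we apply (4) at time $\alpha_i$.

For (6), if $f$ opens before time $t$, then every term vanishes by (4). Otherwise, at each time $s<t$ the cities in the sum are unconnected and offer $f$ at most $w(f)$ in total. Let $s$ tend to $t$.

**Lemma 2.** *Non-negative numbers satisfying (5) and (6) satisfy*
$$\sum_{c\in K}\alpha_c\le r\Big(w(f)+\sum_{c\in K}d_c\Big),\qquad r=1.816 .$$

*Proof.* Let $\theta=\min_{i\in K}(\alpha_i+d_i)$. By (5), $\alpha_c-d_c\le\theta\le\alpha_c+d_c$ for every $c\in K$. If $\theta=0$, then $\alpha_c\le d_c$ and we are done. Otherwise scale all the numbers so that $\theta=1$. Then
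$$d_c\ge|\alpha_c-1| .$$

Put $g_c(t)=\max\{t,d_c\}$ for $t\le\alpha_c$, and $g_c(t)=d_c$ for $t>\alpha_c$. Constraint (6) says that
$$\sum_{c\in K}g_c(t)\le w(f)+\sum_{c\in K}d_c\qquad(t>0).$$
It therefore suffices to find a measure $\mu$ on $(0,\infty)$, of total mass $r$, such that $\int g_c\,d\mu\ge\alpha_c$ for every $c$.

Let $q=\sqrt{r^2-1}$, $\;t_0=r/(r+1)$ and $t_1=1-\ln(2-q)$, and define
$$N(t)=\begin{cases} q/\sqrt{2t-1}-1, & t_0\le t\le1,\\ 1-(2-q)e^{t-1}, & 1\le t\le t_1.\end{cases}$$
This function is continuous and decreases from $N(t_0)=r$ to $N(t_1)=0$. Let $\mu$ have density $-N'$ on $[t_0,t_1]$, so that $N(s)$ is the mass to the right of $s$. We chose $N$ to make
$$\int_{t_0}^{s}t\,d\mu(t)+|s-1|\,N(s)=s\qquad(t_0\le s\le t_1).\tag{7}$$
Indeed, the two sides agree at $t_0$, since $(1-t_0)r=t_0$. The derivative of the left side is $(1-2s)N'-N=1$ for $s<1$, and $N-N'=1$ for $s>1$.

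Now $g_c(t)\ge|\alpha_c-1|$ for all $t$, and $g_c(t)\ge t$ for $t\le\alpha_c$. There are three cases.

- If $\alpha_c<t_0$, then $\int g_c\,d\mu\ge(1-t_0)r=t_0>\alpha_c$.
- If $t_0\le\alpha_c\le t_1$, apply (7) with $s=\alpha_c$.
- If $\alpha_c>t_1$, let $p=1-1/(2r^2)\in(t_0,1)$. Since $N(p)=r-1$, the interval $[t_0,p]$ has mass 1. Use $g_c\ge\alpha_c-1$ on this interval and $g_c(t)\ge t$ on $[p,t_1]$. By (7) at $t_1$ and at $p$,
$$\int g_c\,d\mu\ \ge\ \alpha_c-1+t_1-\big(p-(1-p)(r-1)\big)\ =\ \alpha_c+t_1-\Big(2-\frac1{2r}\Big).$$

It remains to check that $t_1\ge2-1/(2r)$. For $r=1.816$ we have $q>1.5158$, so $2-q<\frac12(1-0.0316)$. Hence
$$t_1>1+\ln2+0.0316>1.7247>2-\frac1{2r}.\qquad∎$$

The prices thus fit with factor 1.816, and they sum to the cost of the output. This proves the following.

**Theorem 3.** *On metric instances the greedy algorithm is a 1.816-approximation algorithm.*

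Jain et al. also take a weighted sum of the constraints (6). They weight a constraint by the rank of its city, let the number of cities grow, and then use (5) to rebalance the coefficients. Weighting by time, in units of $\theta$, removes the last two steps.

## 4 Applications of Primal Fitting

In this section each algorithm builds a feasible dual solution, and we compare its output directly with the resulting lower bound.

### 4.1 Multiple Metric Facility Location

Here $F$ is partitioned into classes, and (1) is required only when $e$ and $f$ belong to the same class. Connection costs may be infinite. A class is *accessible* to a city if the city has a finite connection cost to some member of it. We assume that each city has at least one and at most $\ell$ accessible classes. MUFL is the case of a single class.

The algorithm of [6] begins with the first phase of Jain and Vazirani [10]. All prices $\alpha_c$ start at zero and grow at unit rate. Put $\beta_{cf}=(\alpha_c-w(c,f))^+$, and say that $c$ *contributes* to $f$ if $\beta_{cf}>0$. A facility is *paid* once $\sum_{c\in C}\beta_{cf}=w(f)$. The price of $c$ stops growing as soon as $\alpha_c\ge w(c,f)$ for some paid $f$. Nothing is withdrawn.

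When all prices have stopped, choose in each class a maximal set of paid facilities no two of which have a common contributor. Open the union $O$ of these sets, and connect each city $c$ at the least available cost $w(c,O)$.

The proof below is that of [10], with the two kinds of cities counted separately.

**Theorem 4.** *If at most $\ell$ classes are accessible to each city, the algorithm is a $\max\{3,\ell\}$-approximation algorithm.*

*Proof.* Contributions to a paid facility do not grow, so $\sum_c\beta_{cf}\le w(f)$ for all $f$. The prices therefore fit with factor 1, and $\sum_c\alpha_c\le\mathrm{opt}$. All open facilities are paid, so the output costs
$$\sum_{c\in C}\Big(w(c,O)+\sum_{f\in O}\beta_{cf}\Big).$$
We bound the term of each city $c$.

Suppose $c$ contributes to $m\ge1$ open facilities. They lie in distinct accessible classes, so $m\le\ell$. Each satisfies $w(c,f)+\beta_{cf}=\alpha_c$, so the term is at most $m\alpha_c$.

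Otherwise the term is $w(c,O)$. Let $e$ be the paid facility that stopped $c$. If $e\in O$, the term is at most $\alpha_c$. If not, some city $c'$ contributes both to $e$ and to an open facility $f$ of the same class. Since $e$ was paid by time $\alpha_c$, we have $\alpha_{c'}\le\max\{\alpha_c,w(c',e)\}$. Since $\alpha_{c'}>w(c',e)$, this gives $\alpha_{c'}\le\alpha_c$. By (1), $w(c,f)\le\alpha_c+2\alpha_{c'}\le3\alpha_c$. ∎

No city suffers both the loss of 3 and the loss of $\ell$, which is why the two need not be multiplied.

### 4.2 Disk Cover

We are given a finite set $U$ of points in the plane and finitely many base stations $s$, each with a power parameter $W(s)\ge0$. A disk of radius $\rho$ centered at $s$ has weight $W(s)\rho^2$. Only the polynomially many disks with a point of $U$ on their boundary matter. The task is to cover at least $k$ points at minimum weight, where $1\le k\le|U|$. *Disk cover* is the case $k=|U|$, and *partial disk cover* is the general case.

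In set operations we identify a disk with the points of $U$ that it contains. For a family $I$ of disks, $3I$ denotes the same disks with tripled radii, so $w(3I)=9w(I)$.

As in Chuzhoy's algorithm [3], presented in [6], we use *Vitali selection*. Scan a family of disks by non-increasing radius, and keep each disk that is disjoint from those already kept. Every rejected disk meets a kept disk that is at least as large. Hence the kept family $I$ is disjoint, and $3I$ covers every point that the original family covers.

The family to be scanned comes from the following procedure, which uses the truncated weights of Bar-Yehuda [1]. It applies to any weighted set system on $U$ in which $k$ points can be covered.

> **Algorithm Cover**
>
> 1. Set $u\leftarrow w$, $\;T\leftarrow\emptyset$ and $R\leftarrow U$.
> 2. While the remaining demand $\kappa=k-|U\setminus R|$ is positive:
>    - Define $\delta(d)=\min\{|d\cap R|,\kappa\}$ for every set $d$.
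>    - Among the sets with $\delta(d)>0$, let $e$ minimize $u(d)/\delta(d)$, and let $\varepsilon$ be the minimum.
>    - Set $u\leftarrow u-\varepsilon\delta$, $\;T\leftarrow T\cup\{e\}$ and $R\leftarrow R\setminus e$.
> 3. Return $T$.

**Lemma 5.** *Let $e$ be the last set added to $T$. Then $w(I)\le\mathrm{opt}$ in each of the following cases:*

1. *$k=|U|$ and $I\subseteq T$ is a disjoint family;*
2. *$I\subseteq T\setminus\{e\}$ is a disjoint family;*
3. *$I=\{e\}$.*

*Proof.* Let the subscript $i$ refer to iteration $i$, with $R_i$ taken at its start. Every feasible solution $S$ covers at least $\kappa_i$ points of $R_i$, so $\delta_i(S)\ge\kappa_i$. Since $u$ stays non-negative, $\mathrm{opt}\ge\sum_i\varepsilon_i\kappa_i$.

The sets in $T$ end with $u=0$, so $w(I)=\sum_i\varepsilon_i\delta_i(I)$. It suffices to show that $\delta_i(I)\le\kappa_i$. In case 1, $\delta_i(I)\le|R_i|=\kappa_i$. In case 2, the family $T\setminus\{e\}$ covers fewer than $k$ points, including all of $U\setminus R_i$. It thus covers fewer than $\kappa_i$ points of $R_i$, and disjointness gives the bound. Case 3 follows from the definition of $\delta_i$. ∎

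For disk cover, apply Vitali selection to $T$ and return $3I$. By case 1 its weight is at most $9\cdot\mathrm{opt}$, which is Chuzhoy's bound.

#### 4.2.1 The Prize Collecting and Partial Versions

In the *prize collecting* version, any point $p$ may be left uncovered at a penalty $\pi(p)\ge0$. The objective is the total of weights and penalties.

**Theorem 6.** *For arbitrary non-negative power parameters, the following can be found in polynomial time.*

1. *A prize collecting solution $S$, with uncovered set $Z$, such that $w(S)+9\pi(Z)\le9\cdot\mathrm{opt}$.*
2. *A partial disk cover of weight at most $10\cdot\mathrm{opt}$, using one run of Algorithm Cover.*
3. *A partial disk cover of weight at most $9\cdot\mathrm{opt}$, using at most one run for each disk.*

*Proof.* 1. Following [6], add a singleton $\{p\}$ of weight $\pi(p)$ for each point, and take $k=|U|$. This covering instance has the same optimum as the prize collecting instance. Run Algorithm Cover, apply Vitali selection to the genuine disks of $T$, and return $S=3I$. A point of $Z$ lies in no genuine disk of $T$, so its singleton belongs to $T$. These singletons and $I$ together form a disjoint family. Lemma 5 gives $w(I)+\pi(Z)\le\mathrm{opt}$.

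2. Apply Vitali selection to $T\setminus\{e\}$ and return $3I\cup\{e\}$. This covers everything that $T$ covers. By Lemma 5 its weight is at most $9w(I)+w(e)\le10\cdot\mathrm{opt}$.

3. Try each disk $d^*$ in turn. Delete its points, lower $k$ by their number, and discard all disks heavier than $d^*$. Skip $d^*$ if the remaining instance is infeasible. Otherwise take $d^*$ together with the solution of part 2 for the remaining instance, or $d^*$ alone if no demand remains. Return the best result.

When $d^*$ is a heaviest disk of an optimal solution, the remaining optimum is at most $\mathrm{opt}-w(d^*)$, and $w(e)\le w(d^*)$. The total weight is then at most
$$w(d^*)+9\big(\mathrm{opt}-w(d^*)\big)+w(d^*)\le9\cdot\mathrm{opt}.\qquad∎$$

The guess in part 3 is a standard device for partial covering [7]. Its combination with tripling all but the last disk is due to Li, Ran and Zhang [12]. Part 2 shows that, with truncated weights, no guess is needed to improve on $12+\varepsilon$.
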